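# Nearly Linear Time Fourier Phase Retrieval of Gaussian Objects from a Constant Number of Photons per Pixel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a random object in two or more dimensions can be recovered from one unmasked diffraction pattern in nearly linear time, at a noise level that does not shrink with the size of the object. The object has $N=n^d$ independent complex Gaussian pixels on a known cube, $n$ is a large power of two, and the pattern is oversampled four times along each axis and subject to Poisson noise. For any fixed $\varepsilon$, a randomized algorithm reaches relative root mean square error $\varepsilon$ from $\varepsilon^{-O(1)}$ photons per pixel in $O_\varepsilon(N\log N)$ operations. No reference or dominant pixel is needed. We first solve a Cousin problem to show that noisy intensities on a patch of constant size determine the field there, up to a phase and a conjugation. We then align the patches through the long-range correlations created by the edge of the support. The result is theoretical: the constant in the running time is exponential in a power of $1/\varepsilon$.

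## 1 Introduction

### 1.1 Problem Introduction

A diffraction experiment records photon counts whose means are the Fourier intensities of an unknown object. Fix $d\ge2$, let $n$ be a power of two, and put $N=n^d$ and $m=4n$. The object $x$ has pixels indexed by $k\in\{-\frac{n-1}2,\dots,\frac{n-1}2\}^d$. Its field and its measurement are

$$X(\xi)=N^{-1/2}\sum_k x_ke^{-2\pi i k\cdot\xi/m},\qquad y_\xi\sim\operatorname{Poisson}\big(\lambda|X(\xi)|^2\big),\quad \xi\in\{0,\dots,m-1\}^d. \tag{PR}$$

The counts are independent given $x$. We take the $x_k$ to be independent standard complex Gaussians, so the known number $\lambda$ is the mean count per detector pixel. The data are unchanged by a global phase and by the conjugate reflection $x_k\mapsto\overline{x_{-k}}$. We write $\operatorname{dist}$ for Euclidean distance modulo these symmetries.

Brabec, Trajtenberg-Mills, Daniel and Englund [4] take up the conjecture that oversampled Fourier intensities suffice for stable and efficient recovery. Their guarantee is stated for noiseless data and for objects with one dominant pixel. Their evidence for stability is numerical, on Gaussian objects with an added impulse. We prove stability and efficiency for Gaussian objects without the impulse.

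### 1.2 Performance Criteria and Prior Art

We use three criteria. The first two are those of [4].

- **C1: Sample Complexity.** The method should use $O(N)$ intensities.
- **C2: Arithmetic Complexity.** It should cost $O(N\log N)$ operations.
- **C3: Noise Tolerance.** It should reach a given accuracy at a signal-to-noise ratio independent of $N$.

| Method | Requires | Cost | Proved noise tolerance |
|---|---|---|---|
| Factorization [9, 17] | irreducible $X$ | polynomial, for exact data | depends on the object and on $N$ |
| Coded diffraction [5, 6, 12] | polylogarithmically many random masks | polynomial or better | stability bounds for masked data |
| Schwarz transform [4] | dominant pixel | stated as $\tilde O(N\log N)$ | none |
| This work | Gaussian object, known cube | $O_\varepsilon(N\log N)$ | independent of $N$ |

Generic uniqueness for $d\ge2$ follows from the irreducibility of polynomials [11]. Lane, Fright and Bates [14] proposed separating the complex zero set of $X$ from that of its twin. Uniqueness does not imply good conditioning, and Barnett et al. [2] exhibit severely ill-conditioned instances. Bendory and Edidin [3] name provable and efficient algorithms for diffraction imaging as an open direction.

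Theorem 2.3 meets C1–C3 for (PR). We know of no earlier published algorithm, even a polynomial-time one, that provably meets C3 for a single pattern with no mask or reference.

Three ideas in the proof have precedents. The connectedness argument of Section 3 is a local, quantitative form of the proof that an ample divisor is connected [10, Cor. III.7.9], carried out with Ehrenpreis's $\bar\partial$ method [8]. Hierarchical synchronization on grids is due to Abbe et al. [1]. Correcting phase errors from a known support is an established technique in radar autofocus [16].

### 1.3 Paper Organization

Section 2 gives the algorithm and the theorems. Section 3 proves local recovery. Section 4 proves a decoupling inequality for the field, and Section 5 uses it to bound the synchronization error.

### 1.4 Mathematical Notation

Except in Theorem 2.3 and Section 2.4, $d=2$. The letters $c,C$ denote positive absolute constants. For random variables, $\|\cdot\|_2$ is the $L^2$ norm and $\|\cdot\|_{\psi_2}$ is the subgaussian norm. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. We write $\operatorname{pol}(G)$ for an element of $O(2)$ nearest to $G$.

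The frequencies of $X$ lie in $(-\omega,\omega)^2$, where $\omega=\pi/4$. The noisy field is $W=X+\sigma\nu$, with independent standard complex Gaussians $\nu_\xi$. Like $X$, it extends to $\mathbb Z^2$ with a sign change under a shift by $m$.

We identify $\mathbb C$ with $\mathbb R^2$. The two components of $W$ are then independent and stationary. For $|s|,|t|<m$, each has covariance

$$\tfrac12\big(K(s)K(t)+\sigma^2\mathbf 1_{s=t=0}\big),\qquad K(s)=\frac{\sin\omega s}{n\sin(\pi s/m)}.$$

On one period, convolution with $K$ is $4P$ for an orthogonal projection $P$. The symmetries of (PR) act on fields as the group $O(2)$, and they preserve the law of $W$.

For a field $F$, a square block $b$ of side $\ell$, and a row $t$ of $b$, define the *line sum*

$$r^{\cos}_{b,t}(F)=\ell^{-1/2}\sum_{s:(s,t)\in b}F(s,t)\cos\omega s\in\mathbb R^2,$$

and define $r^{\sin}_{b,t}$ likewise. If $b'$ is $b$ shifted right by $R\ell$, where $0<R<m/\ell$, put

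$$G_{bb'}(F)=\operatorname{avg}_t\, r^{\cos}_{b,t}(F)\,r^{\sin}_{b',t}(F)^T,\qquad \bar R=\min\Big(R,\frac m\ell-R\Big),\qquad \kappa(R)=\frac{\pi\ell/m}{\sin(\pi R\ell/m)}.$$

Note that $\kappa(R)\asymp1/\bar R$. Every definition and statement about rows also applies to columns.

## 2 The Multiscale Phase Retrieval Algorithm

### 2.1 Mathematical Motivation

At a fixed noise level we must expect a positive fraction of the detector to be badly conditioned. We therefore recover the field on patches of constant size and allow some patches to fail. Each successful patch is correct up to its own unknown element of $O(2)$.

Comparing neighboring patches is not enough to remove these unknowns. With independent noise, nearest-neighbor measurements of $SO(2)$ on a planar grid lose the phase over long distances [1].

The edge of the support supplies the missing information. It makes $K$ decay only like $1/s$, so $G_{bb'}(W)$ has mean of order $I/\bar R$ at every scale. Its fluctuation is only of order $\ell^{-1/2}$. Larger blocks can thus be aligned more accurately than smaller ones, and the errors can be summed over all scales. The main task is to show that earlier errors do not spoil this statistic.

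### 2.2 Algorithm Description

Let $c_0,C_0,C_1$ be the constants of Theorem 2.1. Put $\beta=\min(c_0/4,1/200)$ and $\alpha=\beta/1000$. For a target accuracy $\varepsilon$, let $L_*=C\varepsilon^{-4/\beta}$ with $C$ large.

Starting from $m$, repeatedly divide the current length $\ell$ by the largest power of two not exceeding $\ell^\alpha$. Stop when the length is at most $L_*$. This gives scales

$$L=\ell_0<\ell_1<\dots<\ell_{J_*}=m,\qquad D_j=\ell_{j+1}/\ell_j,\qquad L_*^{1-\alpha}\le L\le L_*.$$

The *level-$j$ blocks* are the squares of side $\ell_j$ that tile the detector. Put $\sigma=L^{-C_1}$ and assume $\lambda\ge\sigma^{-2}$.

**Algorithm 1 (Amplitudes).** At each pixel, draw $\Gamma_\xi\sim\operatorname{Gamma}(y_\xi+1)$ and a standard complex Gaussian $\nu'_\xi$. Return
$$a_\xi=\big|(\Gamma_\xi/\lambda)^{1/2}+(\sigma^2-1/\lambda)^{1/2}\nu'_\xi\big|.$$

A noncentral chi-square law is a Poisson mixture of Gamma laws. Hence, given $x$, the variable $\Gamma_\xi/\lambda$ has the law of $|X(\xi)+\lambda^{-1/2}\nu_\xi|^2$. By rotation invariance, $(x,a)$ has the law of $(x,|W|)$. From now on we take $a=|W|$.

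**Algorithm 2 (Local recovery).** For each level-0 block, take the window of points within sup-distance $C_0L$ of its first corner.

1. Draw $\lceil\exp(L^3)\rceil$ independent copies of $W$ on this window.
2. Keep the first copy $W'$ with $\lfloor|W'|/\sigma\rfloor=\lfloor a/\sigma\rfloor$ throughout the window.
3. Set $Y^0=W'$ on the block, or $Y^0=0$ if no copy matches.

Given the pattern $\lfloor a/\sigma\rfloor$, an accepted copy has the conditional law of $W$. So the probability of accepting a copy in any given set is at most the probability that $W$ lies in that set.

**Algorithm 3 (Merging).** Within each level-$(j+1)$ block, treat its level-$j$ blocks as follows.

1. For $b,b'$ in a common row or column, set $Q_{bb'}=\operatorname{pol}G_{bb'}(Y^j)$, with $Q_{b'b}=Q_{bb'}^T$ and $Q_{bb}=I$.
2. For each base block $b_0$, form the candidate $h_b=Q_{b_0b_1}Q_{b_1b}$. Here $b_1$ lies in the row of $b_0$ and the column of $b$.
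3. Choose the candidate that minimizes $\operatorname{avg}|h_bQ_{bb'}h_{b'}^T-I|^2$, the average being over row and column pairs.
4. Set $Y^{j+1}=h_bY^j$ on $b$.

**Algorithm 4 (Multiscale phase retrieval).** Run Algorithms 1 and 2, then Algorithm 3 for $j=0,\dots,J_*-1$. Apply an inverse FFT to $Y^{J_*}$, normalized as in (PR), and return its restriction $\hat x$ to the support.

### 2.3 Proof of Correctness

For the analysis we attach $g_b\in O(2)$ to each block, and define the *aligned field* $Z^j=g_bY^j$ on each level-$j$ block $b$.

At level 0, let $\Delta_b(g)$ be the largest modulus of a pixel value or line sum of $gY^0-W$ on $b$. Choose $g_b$ to minimize it. For a level-$(j+1)$ block $B$, choose $g_B$ to minimize

$$u_B=\operatorname{avg}_{b\subset B}|\psi^j_b-I|^2,\qquad\text{where }\psi_b^j=g_Bh_bg_b^T.$$

Then $Z^{j+1}=\psi^j_bZ^j$ on $b$.

Break ties by a fixed measurable rule, in the frame obtained by applying Gram–Schmidt to the first two values of $W$ in the block. This gives two properties.

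- **Locality.** On a level-$j$ block, $Z^j$ depends only on $W$ within sup-distance $C_0L$ of the block and on the draws made inside it. The same function is used for every block of that level.
- **Equivariance.** Replacing $W$ by $gW$ replaces $Z^j$ by $gZ^j$. In particular, line sums are odd in $W$ and centered, and $\mathbb E\,G_{bb'}(Z^j)$ is a scalar matrix.

**Theorem 2.1 (Local Recovery).** *There are $c_0\in(0,1/4]$ and $C_0,C_1$ such that, if $L$ and $m/L$ are sufficiently large and $\sigma=L^{-C_1}$, each level-0 block satisfies $\Delta_b(g_b)\le L^{-c_0}$ with probability at least $1-C/L$.*

*Proof.* See Section 3. ∎

**Theorem 2.2 (Synchronization Error Bound).** *With the parameters of Section 2.2, every level-$(j+1)$ block $B$ satisfies $\mathbb E\,u_B\le C\ell_j^{-2\beta}$.*

*Proof.* See Section 5. ∎

**Theorem 2.3 (Fast and Stable Phase Retrieval).** *For each $d\ge2$ there is a constant $C_d$ with the following property. Let $0<\varepsilon\le1/2$, let $\lambda\ge\varepsilon^{-C_d}$, and let $n\ge\varepsilon^{-C_d}$ be a power of two. Given the counts (PR) of a standard complex Gaussian object, a randomized algorithm returns $\hat x$ with*

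$$\mathbb E\operatorname{dist}(\hat x,x)^2\le\varepsilon^2\,\mathbb E|x|^2$$

*in at most $C_dN\log N+\exp(\varepsilon^{-C_d})N$ operations. The expectation is over the object, the counts and the algorithm. Real arithmetic, comparisons, rounding, elementary functions, and Gaussian and Gamma draws have unit cost.*

*Proof for $d=2$.* The values $|Z^j(\xi)|=|Y^0(\xi)|$ have bounded subgaussian norm. Truncating them at $\log\ell_j$ and using Theorem 2.2 gives
$$\mathbb E\operatorname{avg}|Z^{j+1}-Z^j|^2\le C\ell_j^{-2\beta}\log^2\ell_j.$$
Sum the square roots over $j$ and apply Theorem 2.1. This yields $\mathbb E\operatorname{avg}|Z^{J_*}-X|^2\le L^{-\beta}\le\varepsilon^2$. The last step of Algorithm 4 is an orthogonal projection that commutes with $O(2)$, so Parseval's identity gives the error bound.

Algorithm 2 costs $\exp(O(L^3))$ per block. Each of the $O(\log\log n)$ merging levels costs $O(N)$. The FFT costs $O(N\log N)$. ∎

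### 2.4 Higher Dimensions

We complete the proof of Theorem 2.3 by induction on $d$. The restriction of $X$ to a coordinate hyperplane has the law of the $(d-1)$-dimensional field. Estimate it on every hyperplane $\xi_d=t$, and on one hyperplane $\xi_{d-1}=t'$ with $t'$ uniformly random. Align each estimate of the first kind with the second by least squares over $O(2)$ on their intersection $\Pi_t$.

For the analysis, express each estimate in its best frame, and call the results $\hat X_t$ and $\hat X'$. The chosen alignment $h_t$ satisfies
$$|(h_t-I)X|_{\Pi_t}\le2|\hat X_t-X|_{\Pi_t}+2|\hat X'-X|_{\Pi_t},$$
where $|\cdot|_{\Pi_t}$ is the root mean square on $\Pi_t$. Averaged over $t$ and $t'$, the right side has second moment at most $C\varepsilon^2$.

The matrices $\operatorname{avg}XX^T$ on $\Pi_t$ and on $\{\xi_d=t\}$ are normalized Wishart matrices with at least $n$ degrees of freedom. Both lie between $I/4$ and $I$, except with probability $Ce^{-cn}$. The aligned field therefore has mean square error at most $C\varepsilon^2$. Rescale $\varepsilon$ and project as before. The cost is that of $m+1$ lower-dimensional problems and one FFT. ∎

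## 3 Local Recovery by a Cousin Problem

Translate the block to $[0,L)^2$ and regard $X$ as an entire function of $\zeta=(z,w)$. Put
$$X^*(\zeta)=\overline{X(\bar\zeta)},\qquad E(\zeta)=e^{\omega(|\operatorname{Im}z|+|\operatorname{Im}w|)},\qquad [f]=|f|/E.$$
Exponents written $O(1)$ do not depend on $C_1$. A quantity is *negligible* if it is at most $L^{-A}$, where $A$ can be made as large as we wish by increasing $C_1$. A *line* is obtained by fixing one coordinate.

### 3.1 Typical Fields

**Lemma 3.1.** *With probability at least $1-1/L$, both $X$ and $X^*$ have the following properties on the polydisc of radius $C_0L$.*

1. *$X$ and its first two derivatives are at most $L^{O(1)}E$, and $[X]+[\nabla X]\ge L^{-O(1)}$. Consequently there is a deterministic $\rho=L^{-O(1)}$ such that, near each zero $p$, the zero set is a graph of slope at most 2 over a coordinate disc of radius $\rho$. This graph contains all zeros within $\rho$ of $p$.*
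2. *On each line whose fixed coordinate is a nonreal point of $\frac\rho{30}\mathbb Z[i]$, we have $[X]+[X^*]\ge L^{-O(1)}$.*
3. *On each line whose fixed coordinate is an integer, $[X]+[X']\ge L^{-O(1)}$, where $X'$ is the derivative along the line. At its real points, $|X|\ge L^{-O(1)}$.*
4. *For every complex $z$, the average of $|X(z,t)|^2$ over any $\lceil\sqrt L\rceil$ consecutive integers $t$ is $(1\pm L^{-1/5})$ times its expectation.*
5. *On the block, $|X|\le\log L$, and all partial sums of its line sums are at most $\log L$.*

*Proof.* The variance of $X/E$ is at most 1. The mean value inequality, Markov's inequality and Cauchy's estimates give the upper bounds in 1.

The covariance of $(X,\nabla X)/E$ is at least $L^{-O(1)}I$. To see this, keep only the frequencies within $1/L$ of the corner of $[-\omega,\omega]^2$ that dominates at $\zeta$. They form a grid with $\asymp(m/L)^2$ points, each of weight $\asymp n^{-2}$.

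The pair $(X(\zeta),X(\bar\zeta))$ has covariance eigenvalues $v\pm1$, where $v=\mathbb E|X(\zeta)|^2$. Here $v\ge1+c|\operatorname{Im}\zeta|^2$ and $v\ge L^{-O(1)}E^2$. So on the lines in 2, this pair divided by $E$ also has covariance at least $L^{-O(1)}I$.

Each lower bound in 1–3 now concerns a random map from a set of real dimension $a$ into $\mathbb R^{a'}$, with $(a,a')$ equal to $(4,6)$, $(2,4)$ or $(1,2)$. Its density and Lipschitz constant are $L^{O(1)}$. By a union bound over an $r$-net, it comes within $r$ of zero with probability at most $L^{O(1)}r^{a'-a}$. There are polynomially many lines, so $r=L^{-O(1)}$ suffices. The statement about graphs is the implicit function theorem.

Properties 4 and 5 follow from Gaussian concentration, since convolution with $K$ has norm 4. For 4, use a polynomial net in $z$. ∎

Call such a field *typical*. In the rest of this section, $X$ and $V$ are typical, and $|X|^2-|V|^2$ is negligible at the integer points of the window.

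### 3.2 Separating the Zero Sets

**Lemma 3.2.** *The quantity $|XX^*-VV^*|/E^2$ is negligible on the polydisc of radius $C_0L/8$.*

*Proof.* Put $S=C_0L$. Let $f$ be holomorphic on $|p|\le S$, with $|f(p)|\le e^{\pi|\operatorname{Im}p|/2}$ there and $|f|\le\delta$ at the integers. For real $|z|\le S/4$, integrate
$$\frac{f(p)\,e^{-(p-z)^2/S}}{(p-z)\sin\pi p}$$
around a square whose half-side is a half-integer nearest $S/2$. The integrand is $O(e^{-cS})$ on this contour. The residue theorem gives $|f(z)|\le CS(\delta+e^{-cS})$.

Apply the two-constants theorem to $f(p)e^{\pm i\pi p/2}$ on the upper and lower half-discs. On $|p|\le S/8$, it bounds $|f(p)|e^{-\pi|\operatorname{Im}p|/2}$ by a fixed positive power of the previous bound. Now apply this fact to $XX^*-VV^*$, first in $z$ at integer $w$, and then in $w$. ∎

**Lemma 3.3.** *If $C_0$ is large enough, then either $[V]$ or $[V^*]$ is negligible on the whole zero set of $X$ in the polydisc of radius $10L$.*

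*Proof.* We work on the polydisc of radius $S=C_0L/10$.

*Labeling the zeros.* On the graph through a zero $p$, the product $[V][V^*]$ is negligible. One factor is therefore negligible over at least half of the boundary circle. By the two-constants theorem, that factor is at most some fixed negligible $\delta$ over the disc of radius $\rho/2$.

Give a zero the label 1 if $[V]\le\delta$ at all zeros within $\rho/4$ of it. Give it the label 0 if this holds for $[V^*]$. We have just shown that all zeros within $\rho/4$ of $p$ share a label. No zero has both labels, because the zeros within $\rho/4$ of it meet one of the lines in property 2, which holds for $V$. So the two classes are at distance at least $\rho/4$.

Choose a smooth $\tau$ with values in $[0,1]$ and gradient $L^{O(1)}$ that equals the label within $\rho/20$ of the zero set. Outside this neighborhood, $[X]\ge L^{-O(1)}$ by property 1 and Rouché's theorem. Hence $\tau(1-\tau)/X$ and $\bar\partial\tau/X$ are smooth and bounded by $L^{O(1)}/E$.

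*A Cauchy operator.* Let $\chi$ be a cutoff with bounded gradient, supported in $|p|<S$ and equal to 1 on $|p|\le S/2$. Define
$$Tf(z)=\frac1\pi\int\frac{\chi(p)\,e^{-\omega(p-z)^2/4S}f(p)}{p-z}\,dA(p),$$
and define $T'$ in the same way with $\bar\partial\chi$ in place of $\chi$. For $|z|\le S/4$, the Cauchy–Pompeiu formula reads
$$f=-T\bar\partial f-T'f. \tag{3.1}$$
On the support of $\chi$,
$$\big|e^{-\omega(p-z)^2/4S}\big|\,e^{-\omega|\operatorname{Im}p|}\le e^{\omega|z|-\omega|p-z|^2/4S}.$$
So if $|f(p)|\le e^{-\omega|\operatorname{Im}p|}$, then
$$|Tf(z)|\le CSe^{\omega|z|},\qquad|T'f(z)|\le CSe^{\omega|z|-\omega S/64}. \tag{3.2}$$

*Extending the labels.* Subscripts indicate the variable in which an operator acts. Put
$$\varphi=T_z(\bar\partial_z\tau/X),\qquad\Phi=\tau+X\varphi,\qquad \Psi=\frac{\Phi(1-\Phi)}X=\frac{\tau(1-\tau)}X+(1-2\tau)\varphi-X\varphi^2.$$
We have $\bar\partial_w(\bar\partial_z\tau/X)=\bar\partial_z(\bar\partial_w\tau/X)$. Together with (3.1), this gives
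$$\bar\partial_w\Psi=-(1-2\Phi)\,T'_z(\bar\partial_w\tau/X).$$

Let $c_1$ be a small absolute constant, and let $H$ stand for any quantity $L^{O(1)}e^{O(c_1S)}$. For $|z|\le c_1S$ and $|w|\le S$, (3.2) gives
$$|\Psi|\le He^{-\omega|\operatorname{Im}w|},\qquad|\bar\partial_w\Psi|\le He^{-\omega S/64}e^{-\omega|\operatorname{Im}w|}.$$
Apply (3.1) and (3.2) to $\Psi$ in the variable $w$. On the polydisc of radius $c_1S$ we obtain
$$|\Phi(1-\Phi)|=|X\Psi|\le He^{-\omega S/64}<\tfrac14.$$

Thus $\operatorname{Re}\Phi\ne1/2$ on this connected set. Since $\Phi$ is continuous and equals the label on the zero set, only one label occurs there. Take $C_0=100/c_1$. ∎

### 3.3 Proof of Theorem 2.1

Fields with $|W|\le L$ on the window produce at most $\exp(O(L^2\log L))$ patterns. A pattern of probability $p$ occurs and is missed by $T$ draws with probability $p(1-p)^T\le1/T$. So Algorithm 2 accepts a copy with probability at least $1-1/L$.

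Write the accepted copy as $W'=V+\sigma\nu''$, where each draw is generated with an underlying field $V$ distributed as $X$. Outside probability $C/L$, both $X$ and $V$ are typical, and both noises are at most $\log L$ on the window. Lemma 3.3 then applies. Conjugation belongs to $O(2)$, so we may assume that $[V]$ is negligible on the zeros of $X$.

*Division.* Fix an integer $|t|\le4L$. By properties 1 and 3, the zeros $p$ of $X(\cdot,t)$ are simple and $L^{-O(1)}$-separated. They also lie at distance at least $L^{-O(1)}$ from the real axis. The function
$$q_t(z)=\frac{V(z,t)}{X(z,t)}-\sum_{|p|\le9L}\frac{V(p,t)}{X'(p,t)(z-p)}$$
is holomorphic on $|z|<9L$, and every subtracted residue is negligible.

Off small disjoint discs around the zeros, $[X]\ge L^{-O(1)}$. Using the maximum principle inside these discs, we find that on $|z|\le8L$ the quantity $[V-q_tX]$ is negligible and $|q_t|\le L^{O(1)}$. On the real diameter, $|q_t|$ differs negligibly from 1 by Lemma 3.2.

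Put $h=L/\log L$. By the two-constants theorem, $|q_t|\le C$ within distance $h$ of $[-4L,4L]$. Hence $|q_t'|\le C/h$ on that segment. The same holds along columns.

*Flatness.* The row and column bounds give $|q_t-q_{t'}|\le L^{-1/3}$ on the real segment whenever $|t-t'|\le\lceil\sqrt L\rceil$. The two-constants theorem extends this to $|q_t-q_{t'}|\le L^{-c}$ within $h/2$ of $[-2L,2L]$.

Now average $|V(z,t')|^2$ over a run of rows containing $t$, and use property 4 for both fields. This shows that $|q_t|=1+O(L^{-c})$ throughout that complex neighborhood. The gradient estimate for the harmonic function $\log|q_t|$ gives $|q_t'|\le CL^{-c}/h$ on $[0,L]$.

So, after decreasing $c$, the values of $V/X$ at neighboring pixels differ by at most $L^{-1-c}$. Multiply $V$ by the phase that makes $V/X$ positive at the origin. Property 5 and summation by parts now bound every pixel value and line sum of $V-X$ by $CL^{-c}\log L$. The noise terms are negligible. ∎

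## 4 Decoupling Distant Strips

The covariance of $W$ has condition number of order $\sigma^{-2}$. A loss of that size would overwhelm the accuracy in Theorem 2.1. The next lemma loses only a power of $\log(1/\sigma)$.

Fix $\ell=\ell_j$ with $j<J_*$. For $0\le a<m/\ell$, *strip $a$* consists of the columns $a\ell\le s<(a+1)\ell$. A *function of strip $a$* may depend on $W$ within $C_0L$ of the strip and on the draws made inside it.

**Lemma 4.1.** *The following hold with $\Lambda=(\log L)^C$, uniformly in $j$.*

*(a) If $F_a$ is a centered function of strip $a$, then $\|\sum F_a\|\le\Lambda(\sum\|F_a\|^2)^{1/2}$. This holds for both the $L^2$ norm and the subgaussian norm.*

*(b) Let $F,F'$ be real functions of one strip that are odd in $W$, and let $F'_R$ be the translate of $F'$ by $R$ strips. There is a number $c_*$, independent of $R$, such that*
$$|\mathbb E\,FF'_R-c_*\kappa(R)|\le\Lambda\bar R^{-2}\|F\|_2\|F'\|_2.$$

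*Proof.* We begin with linear functionals of $W$. After a Fourier transform along the strip, the covariance splits, up to a constant factor, into copies of $\sigma^2I$ and of $16P+\sigma^2I$. The first kind does not correlate disjoint strips. It therefore suffices to treat sequences $f(s)$ supported in $|s|\le C\ell$, with the norm
$$|f|_*^2=16|Pf|^2+\sigma^2|f|^2.$$

*An edge inequality.* Write $\hat f(\theta)=\sum f(s)e^{is\theta}$. Cut $[-\omega,\omega]$ into intervals $I$ of length $2\pi/\ell$. Each contains $m/\ell\ge L^\alpha/2$ equally spaced frequencies of $P$.

On $I$, write $\hat f=p_I+e_I$, where $p_I$ is a Taylor polynomial of degree $k=\lceil C\log L\rceil$. The integral form of the remainder and the bound $\|\hat f^{(k+1)}\|_{L^2}\le(C\ell)^{k+1}|f|$ give
$$\sum_I|I|\sup_I\big(|e_I|^2+\ell^{-2}|e_I'|^2\big)\le\big(C^k/(k-1)!\big)^2|f|^2\le\sigma^2|f|^2.$$

Markov's polynomial inequality gives $\sup_I|p_I'|\le Ck^2\ell\sup_I|p_I|$. So $|p_I|$ exceeds half its maximum on a subinterval of relative length $c/k^2$. Hence $\sup_I|p_I|^2$ is at most $Ck^2$ times the average of $|p_I|^2$ over the frequencies in $I$. Combining these bounds,
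$$\sum_I|I|\sup_I\big(|\hat f|^2+\ell^{-2}|\hat f'|^2\big)\le Ck^6|f|_*^2.$$
In particular,
$$|(s/\ell)f|_*\le Ck^3|f|_*,\qquad|\hat f(\pm\omega)|\le Ck^3\sqrt\ell\,|f|_*. \tag{4.1}$$

*The cross-covariance.* Since $8$ divides $\ell$,
$$K(R\ell+s'-s)=\frac4{\pi\ell}\sin\omega(s'-s)\;\kappa\Big(R+\frac{s'-s}\ell\Big). \tag{4.2}$$
Expand $\kappa$ about $R$. Its Taylor coefficient of order $r$ is at most $(C/\bar R)^{r+1}$. By (4.1), the corresponding bilinear form has norm at most $(Ck^3)^{r+2}\bar R^{-r-1}$ relative to $|\cdot|_*$. For $\bar R\ge Ck^3$, the normalized cross-covariance of two strips is therefore
$$\kappa(R)\,\Omega+O(k^9\bar R^{-2}),\qquad\|\Omega\|\le Ck^6, \tag{4.3}$$
in operator norm. Here $\Omega$ is skew and does not depend on $R$. For smaller $\bar R$, (4.3) is trivial.

*Proof of (b).* Average out the draws, and expand $F$ and $F'$ in Wiener chaos. Only odd orders occur. The first chaos is governed by (4.3). On the chaos of order $r$, the cross-covariance acts by its $r$th tensor power [13, Ch. 4]. So the orders $r\ge3$ contribute at most $\min(1,Ck^9/\bar R)^3\|F\|_2\|F'\|_2$.

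*Proof of (a).* Split the strips into residue classes modulo a power of two $q\asymp k^{10}$. The $M\times M$ matrix with zero diagonal and entries $(\pi/M)/\sin(\pi(a-a')/M)$ has norm at most $\pi$ [15]. By (4.3), the off-diagonal part of the normalized covariance within one class has norm at most $Ck^6/q+Ck^9/q^2\le1$.

We now use the theorem of Chen, Dafnis and Paouris [7, Thm. 1]. If jointly Gaussian centered vectors $U_a$ have covariance at most twice its block diagonal, then
$$\mathbb E\prod f_a(U_a)\le\prod\|f_a(U_a)\|_2\qquad\text{for all }f_a\ge0.$$
By Jensen's inequality, each $f_a$ may also depend on its own independent draws.

Taking $f_a=e^{\theta F_a}$ gives the subgaussian bound within a class. Taking $f_a=1+\theta F_a$ with $F_a$ bounded, and letting $\theta\to0$, gives $\|\sum F_a\|_2^2\le2\sum\|F_a\|_2^2$. This extends to all of $L^2$ by density. Summing over the classes costs a factor $\sqrt q$. ∎

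## 5 Synchronization Error Bound

For level-$j$ blocks in a common row or column, let $e_{bb'}=|g_bQ_{bb'}g_{b'}^T-I|$ be the comparison error. Let $v_B$ be the average of $e_{bb'}^2$ over such pairs in the parent block $B$, and put $\gamma_j^2=\mathbb E\,v_B$. We will show that $\gamma_j\le\ell_j^{-\beta}$.

Since $\operatorname{pol}$ returns a nearest orthogonal matrix, every $\mu>0$ satisfies
$$e_{bb'}\le2\mu^{-1}|G_{bb'}(Z^j)-\mu I|. \tag{5.1}$$

We also need the mean of the statistic for the true field. Use (4.2) and the identity
$$4\cos\omega s\,\sin\omega s'\,\sin\omega(s'-s)=1+\cos2\omega s-\cos2\omega s'-\cos2\omega(s'-s).$$
Summing the three oscillating terms by parts gives
$$\mathbb E\,G_{bb'}(W)=\Big(\frac1{2\pi}\operatorname{avg}_{0\le s,s'<\ell}\kappa\Big(R+\frac{s'-s}\ell\Big)+O\Big(\frac{\log\ell}\ell\Big)\Big)I. \tag{5.2}$$
For $\bar R\le\sqrt\ell$, the scalar is positive and $\asymp1/\bar R$.

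### 5.1 One Merging Step

**Lemma 5.1.** *Every level-$(j+1)$ block $B$ satisfies*
$$|\operatorname{avg}_{b\subset B}\psi^j_b-I|\le u_B,\qquad\mathbb E\,u_B\le C\gamma_j^2,\qquad\|u_B\|_2\le C\gamma_j^2+C\Lambda D_j^{-1/2}\gamma_j.$$

*Proof.* For independent uniform $b_0$ and $b$, the pair $(b_0,b_1)$ is a uniform row pair and $(b_1,b)$ is a uniform column pair. So some base block gives $\operatorname{avg}|h_b-g_{b_0}^Tg_b|^2\le Cv_B$, and its residual in step 3 is at most $Cv_B$.

The chosen candidate has no larger residual. It therefore satisfies $\operatorname{avg}|h_bg_b^T-h_{b'}g_{b'}^T|^2\le Cv_B$ over row and column pairs. By the same two-step paths, this holds over all pairs. Hence $u_B\le Cv_B$.

The variable $v_B$ is an average of $2D_j$ variables in $[0,8]$, each a function of one horizontal or vertical strip. Lemma 4.1(a) bounds its standard deviation by $C\Lambda D_j^{-1/2}\gamma_j$.

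Finally, the optimality of $g_B$ makes $\operatorname{avg}\psi^j_b$ symmetric. So $I-\operatorname{avg}\psi^j_b=\frac12\operatorname{avg}(\psi^j_b-I)^T(\psi^j_b-I)$, which gives the first bound. ∎

### 5.2 Line Sums

Put $Z^{-1}=W$ and $\delta_i=D_i^3\ell_i^{-\beta}$. We write $\lesssim$ for an inequality up to a power of the logarithm of the scale in question.

**Lemma 5.2.** *Let $J<J_*$, and assume $\gamma_i\le\ell_i^{-\beta}$ for all $i<J$. Let $0\le i\le h\le J$. Then the line sums $r$ and the statistics $G$ of level-$h$ blocks satisfy the following.*

*(a) $\|r(Z^i)\|_{\psi_2}\le\Lambda D_i^{1/2}$ and $\|r(Z^i-Z^{i-1})\|_2\le D_i^{2.2}\ell_i^{-\beta}$.*

*(b) $\|G(Z^i)-\mathbb EG(Z^i)\|_2\le(\ell_i/\ell_h)^{1/2}\delta_i$.*

*(c) $\mathbb EG(Z^i)=w(R)I$, where $w(R)\ge c/\bar R$ and $w(R)=c_*\kappa(R)+O(\Lambda/\bar R^2)$, with $c_*\asymp1$ independent of $R$.*

*Proof.* (a) By Lemma 4.1(a), it suffices to treat $h=i$. We do so with room for a factor $\Lambda$. The case $i=0$ follows from Theorem 2.1 and the domination of the law of an accepted copy.

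Suppose the bounds hold up to level $i$. Summing the increments shows that all $L^2$ norms of line sums are at most $C$. A line sum at level $i+1$ equals $D_i^{-1/2}\sum_b\psi^i_b\,r_{b,t}(Z^i)$, where the sum has $D_i$ terms.

Bound its modulus by $D_i^{-1/2}\sum_b|r_{b,t}(Z^i)|$, center the terms, and apply Lemma 4.1(a). The subgaussian norm is at most $C\Lambda D_i^{1/2}$. This is at most $D_{i+1}^{1/2}$, because $D_{i+1}/D_i\ge L^{\alpha^2}/4$.

By Lemma 5.1, $\|\psi^i_b-I\|_2\le CD_i\gamma_i$ for every $b$. Truncate the line sums at $D_i^{1/2}\log\ell_i$. The increment then has $L^2$ norm $\lesssim D_i^2\ell_i^{-\beta}=D_i^{2+\beta}\ell_{i+1}^{-\beta}$, as required.

(b) For $0\le k\le i$, the difference $G(Z^k)-G(Z^{k-1})$ is an average of $\ell_h/\ell_k$ functions of horizontal strips of height $\ell_k$. By (a) and truncation, each has $L^2$ norm at most $D_k^{2.8}\ell_k^{-\beta}$. By Lemma 4.1(a), their average has standard deviation at most $\Lambda(\ell_k/\ell_h)^{1/2}D_k^{2.8}\ell_k^{-\beta}$.

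The sum over $k$ is at most twice its last term. The Gaussian quadratic form $G(W)$ contributes a further $C\ell_h^{-1/2}$.

(c) Equivariance makes the mean a scalar matrix, and Lemma 4.1(b) gives the expansion. By (a), $w(R)$ is within $L^{-\beta/2}$ of the scalar in (5.2). So $w(R)\asymp1/\bar R$ for $\bar R\le R_1=\lceil L^{\alpha/2}\rceil$. Evaluating the expansion at $R_1$ gives $c_*\asymp1$. The expansion then gives $w(R)\ge c/\bar R$ for $\bar R\ge R_1$. ∎

### 5.3 Proof of Theorem 2.2

By Lemma 5.1, it suffices to prove $\gamma_J\le\ell_J^{-\beta}$ for all $J<J_*$. We use induction on $J$.

*The first forty levels.* Work inside one block of level $\min(40,J_*)$. It contains at most $L^{100\alpha}$ level-0 blocks. Outside probability $L^{-1/2}$, all of them satisfy Theorem 2.1, all line sums of $W$ are at most $\log L$, and all statistics $G(W)$ are within $L^{-1/3}$ of their means.

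On this event, suppose the line sums of $Z^j-W$ are at most $\theta\in[L^{-1/3},1]$. By (5.1) and (5.2), every $e_{bb'}$ is at most $CD_j\theta\log L$. Since $u_B\le Cv_B$, the line sums of $Z^{j+1}-W$ are at most $D_j^3\theta$.

Starting from $\theta=L^{-c_0}$, all errors therefore stay below $L^{-c_0+\beta}\le L^{-3\beta}$. As $e_{bb'}$ is bounded and $\ell_J\le L^2$, this proves the claim for $J<40$.

*The induction step.* Let $J\ge40$, and put
$$j=J-10,\qquad i=J-40,\qquad D=D_J,\qquad M=\ell_J/\ell_j,\qquad\delta=D^3\ell_i^{-\beta}.$$
Each of $D_i,\dots,D_J$ lies in $[D^{0.999},D]$. Hence
$$D^{9.99}\le M\le D^{10},\qquad\ell_j/\ell_i\ge D^{29.9},\qquad\delta\le D^{3.2}\ell_J^{-\beta}. \tag{5.3}$$

Fix level-$J$ blocks $B,B'$ in a common row of their parent, at offset $R$, so that $\bar R\le D$. Write $G=G_{BB'}$, and let $b,b'$ denote level-$j$ blocks. Then $Z^J=\psi Z^j$, where $\psi=\psi^{J-1}\cdots\psi^j$ is constant on each $b$. For every field $F$,
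$$G(\psi F)=M^{-2}\sum_{(b,b')}\psi_b\,G_{bb'}(F)\,\psi_{b'}^T. \tag{5.4}$$
The sum runs over the $M^3$ pairs $b\subset B$, $b'\subset B'$ in a common row.

Let $U=\sum_{k=j}^{J-1}\operatorname{avg}_{B\cup B'}|\psi^k-I|^2$. Expand the product defining $\psi$ and use Lemma 5.1. On each of $B$ and $B'$,
$$\operatorname{avg}|\psi-I|^2\le CU,\qquad|\operatorname{avg}\psi-I|\le CU. \tag{5.5}$$
Lemma 5.1 also gives
$$\mathbb EU\le C\ell_j^{-2\beta},\qquad\|U\|_2\lesssim\ell_j^{-2\beta}+D^{-0.49}\ell_j^{-\beta}. \tag{5.6}$$

Put $\mathcal E(\psi)=G(\psi Z^j)-G(\psi Z^i)$, and decompose
$$G(Z^J)=G(Z^j)+\big[G(\psi Z^i)-G(Z^i)\big]+\big[\mathcal E(\psi)-\mathcal E(I)\big].$$

*First term.* By Lemma 5.2, $G(Z^j)$ has mean $\mu I$ with $\mu\ge c/\bar R$. Its standard deviation is at most $M^{-1/2}\delta$.

*Second term.* In (5.4), replace each $G_{bb'}(Z^i)$ by its mean $w_{bb'}I$. By Lemma 5.2(b) and (5.3), the cost has $L^2$ norm at most
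$$CM(\ell_i/\ell_j)^{1/2}\delta\le CD^{-4.9}\delta.$$
This bound holds however $\psi$ depends on the data. What remains is $M^{-2}\sum w_{bb'}(\psi_b\psi_{b'}^T-I)$.

By Lemma 5.2(c), $\sum_{b'}|w_{bb'}|\lesssim1/\bar R$. Also $\sum_{b'}w_{bb'}$ is within $\lesssim1/\bar R^2$ of a constant independent of $b$. For $\bar R\ge2$ this uses the bound $|\kappa'(R)|\le C/\bar R^2$ at level $j$, and for $\bar R=1$ it follows from the first estimate. The same estimates hold for sums over $b$. Write
$$\psi_b\psi_{b'}^T-I=(\psi_b-I)+(\psi_{b'}-I)^T+(\psi_b-I)(\psi_{b'}-I)^T.$$
By (5.5), the remaining sum is $\lesssim U/\bar R+\sqrt U/\bar R^2$.

*Third term.* Let $a_{b,t}$ be the sum of the moduli of the two line sums of $Z^j-Z^i$ in row $t$ of $b$. Put $\Xi=\sum_{b\subset B\cup B'}\operatorname{avg}_ta_{b,t}$. By Lemma 5.2(a), $\|a_{b,t}\|_2\le\delta$. Applying Lemma 4.1(a) once in each direction gives
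$$\mathbb E\,\Xi\le2M^2\delta,\qquad\|\Xi-\mathbb E\,\Xi\|_2\lesssim M\delta.$$

For the blocks $b$ along one row of $B$ or $B'$, the sum $M^{-1/2}\sum_ba_{b,t}$ has mean at most $\sqrt M\delta\le1$. By Lemma 4.1(a), its subgaussian norm is $\lesssim\sqrt D$.

Outside an event of probability $1/\ell_J$, all these sums are $\lesssim\sqrt D$. So are all line sums of $Z^i$ and $Z^j$ over blocks of levels $j$ and $J$ in $B\cup B'$, and those of $Z^J$ over $B$ and $B'$. The line sums of $\psi Z^i=Z^J-\psi(Z^j-Z^i)$ over $B$ and $B'$ are then $\lesssim\sqrt D$ as well.

Off the exceptional event we have two bounds. Bilinearity gives
$$|\mathcal E(\psi)|+|\mathcal E(I)|\lesssim\sqrt D\,M^{-3/2}\,\Xi.$$
Identity (5.4), together with $\max_b|\psi_b-I|\le CM\sqrt U$, gives
$$|\mathcal E(\psi)-\mathcal E(I)|\lesssim\sqrt{DU}\;\Xi.$$
Use the first bound on the fluctuation of $\Xi$ and the second on its mean:
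$$|\mathcal E(\psi)-\mathcal E(I)|\lesssim\sqrt D\,M^{-3/2}|\Xi-\mathbb E\,\Xi|+\sqrt{DU}\;\mathbb E\,\Xi.$$
The right side has $L^2$ norm $\lesssim D^{-4.4}\delta+D^{21}\delta^2$.

*Closing the induction.* Combine the three terms with (5.1). The comparison error is bounded, so the exceptional event contributes only $C\ell_J^{-1/2}$. Thus
$$\|e_{BB'}\|_2\lesssim\|U\|_2+\frac{(\mathbb EU)^{1/2}}{\bar R}+D^{-3.4}\delta+D^{22}\delta^2+\ell_J^{-1/2}.$$
The same holds for column pairs. The average of $\bar R^{-2}$ over distinct pairs in the parent is $O(1/D)$. Using (5.3), (5.6) and $\ell_j^{-\beta}\le D^{0.05}\ell_J^{-\beta}$, we conclude that
$$\gamma_J\lesssim D^{-0.2}\ell_J^{-\beta}+D^{29}\ell_J^{-2\beta}.$$
Finally, $\ell_J^\alpha/2\le D\le\ell_J^{2\alpha}$ and $\alpha=\beta/1000$. So once $L$ exceeds an absolute constant, $\gamma_J\le\ell_J^{-\beta}$. ∎

## 6 Conclusions

For Gaussian objects on a known cube, a single pattern oversampled four times per axis can be inverted to any fixed accuracy with $O(N)$ photons in $O(N\log N)$ operations. This proves an average-case form of the conjecture discussed in [4], with no dominant pixel. The complex zeros of the field settle the problem locally, and the edge of the support settles it globally.

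The theorem does not cover worst-case objects, loose supports, adversarial noise or twofold oversampling. Its constants are far from practical, and we report no numerical experiments. The exponential dependence on $1/\varepsilon$ comes only from the search in Algorithm 2. Replacing that search with an efficient local solver is the natural next problem.
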